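# An explicit extragradient algorithm for equilibrium problems on complete Riemannian manifolds of arbitrary curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Tan and Li proved that a self-adaptive extragradient algorithm solves pseudomonotone equilibrium problems on Hadamard manifolds. We remove the Hadamard assumption. Under their hypotheses on the bifunction, and with a restart that occurs only finitely often, the algorithm converges from any starting point on every complete Riemannian manifold. Restarts are unnecessary if $f(x,y)+f(y,x)\le\gamma d^2(x,y)$, which holds for all monotone bifunctions. In that case the original algorithm converges when its initial stepsize is below an explicit threshold. One extra factor in the stepsize rule removes the threshold if the curvature is bounded above and the injectivity radius is bounded away from zero. Strong pseudomonotonicity gives an $R$-linear rate. The main tool is a proximal inequality that remains valid across the cut locus.

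## 1 Introduction

Let $C$ be a nonempty closed convex subset of a complete Riemannian manifold $\mathcal M$ with distance $d$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem asks for $x^*\in C$ with
$$
f(x^*,y)\ge 0,\qquad \forall y\in C. \tag{EP}
$$
We write $EP(f,C)$ for its solution set. In linear spaces the problem goes back to Fan [1] and to Blum and Oettli [2], and it covers minimization, saddle point and Nash problems. Colao et al. [3] carried it over to Hadamard manifolds, that is, complete simply connected manifolds of nonpositive curvature.

In 2020, Fan, Tan and Li [4] adapted a method of Hieu, Quy and Vy [5] to Hadamard manifolds. Their iteration is
$$
\begin{cases}
y_n\in\arg\min_{y\in C}\left\{f(x_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\right\},\\[1mm]
x_{n+1}\in\arg\min_{y\in C}\left\{f(y_n,y)+\frac1{2\lambda_n}d^2(x_n,y)\right\},
\end{cases}\tag{1.1}
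$$
with stepsizes computed from the iterates. Their main theorem gives convergence to a solution under hypotheses (C1)–(C4) of Section 3. The existence of a solution is used tacitly.

Other variants use fixed steps [6], different adaptive rules [7, 8], a linesearch [9] or Busemann regularization [10], and strongly quasiconvex bifunctions are treated in [11]. All of these works assume nonpositive curvature. In that setting, a proximal step from $x$ to $x^+$ for a convex function $h$ satisfies
$$
d^2(x^+,z)\le d^2(x,z)-d^2(x,x^+)+2\lambda\big(h(z)-h(x^+)\big),\tag{1.2}
$$
and the analysis of (1.1) rests on this inequality.

In positive curvature (1.2) is false, and even a very short proximal step can move away from a solution (Example 2). The proximal and extragradient results known to us that allow curvature up to $\Lambda>0$ therefore work in a region of size of order $1/\sqrt\Lambda$. They restrict either the distance from the starting point to the solution set [12, 13] or the diameter of the domain [14, 15]. Cai et al. [16] obtain curvature-independent convergence of gradient descent, but for smooth strongly monotone games.

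The aim of this paper is to prove global convergence for pseudomonotone problems without such restrictions.

- Under (C1)–(C4) alone, the algorithm of [4] with finitely many restarts converges on **every complete Riemannian manifold** (Theorem 2).
- Under one more condition, (C5), the **unmodified** algorithm converges on every complete Riemannian manifold when $\lambda_0$ is small. A damped stepsize rule, which needs no constants of $f$ or $\mathcal M$, allows any $\lambda_0$ when the curvature is bounded above and the injectivity radius is bounded away from zero (Theorem 1).
- The $R$-linear rate of [4] holds in all these cases (Theorem 3).

The key step is Lemma 3. It shows that (1.2) holds for distant points $z$, up to a small loss in the term $d^2(x,x^+)$ and a correction that measures how far $h$ is from being affine along the step. Along (1.1) these corrections telescope, apart from a small remainder.

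The lemma is motivated by the evolution variational inequality for gradient flows, which needs no curvature bound [17]. The closest discrete estimate we know is that of Ohta and Pálfia [18] in CAT(1) spaces. There the coefficient of $d^2(x,x^+)$ changes sign for distant $z$, whereas extragradient methods need it to stay negative.

Section 2 contains the geometric tools. Section 3 presents the algorithms and proves convergence, and Section 4 treats rates. Section 5 gives two examples, and Section 6 lists what remains open.

## 2 Preliminaries

Throughout, $\mathcal M$ is a connected, complete, finite-dimensional Riemannian manifold; see [19] for background. Closed balls $\bar B(x,r)$ are compact. If $d(x,y)$ is less than the injectivity radius $\operatorname{inj}(x)$, then $\exp_x^{-1}y$ is the initial velocity of the unique minimal geodesic $[0,1]\to\mathcal M$ from $x$ to $y$.

**Definition 1.** A set $C\subset\mathcal M$ is *convex* if any two of its points are joined by at least one minimal geodesic of $\mathcal M$ that lies in $C$. A function $h:C\to\mathbb R$ is *convex* if it is convex along every geodesic segment in $C$.

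On Hadamard manifolds these are the usual notions. From now on $C$ is nonempty, closed and convex.

**Definition 2.** A bifunction $f$ is called

1. *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;
2. *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;
3. *strongly pseudomonotone* with modulus $\rho>0$ if $f(x,y)\ge0$ implies $f(y,x)\le-\rho d^2(x,y)$.

**Definition 3.** A number $r>0$ is *admissible at* $x$ if, at every point of $\bar B(x,4r)$, the sectional curvatures are at most $1/(4r^2)$ and the injectivity radius exceeds $2r$. It is *admissible on* a set if it is admissible at each point of the set.

On a bounded set, every sufficiently small $r$ is admissible, by compactness. On a Hadamard manifold every $r$ is admissible.

**Proposition 1** ([19]; [20, II.1.7, II.1A.6, II.4.9]). *Let $r$ be admissible at $x$ and let $d(x,w)\le r$. Any two points of $\bar B(w,r)$ are joined by a unique minimal geodesic, and it stays in this ball. The angles of a geodesic triangle in this ball do not exceed the corresponding angles of the triangle with the same side lengths on the sphere of radius $2r$.*

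Indeed, $d^2(w,\cdot)$ is smooth and convex on $\bar B(w,2r)$ by Hessian comparison. Hence $\bar B(w,r)$ is convex and uniquely geodesic, and so it is a CAT$(1/(4r^2))$ space.

**Lemma 1.** *Let $r$ be admissible at $x$, let $d(x,w)\le r$, and let $a,z\in\bar B(w,r)$. Then*
$$
\langle\exp_a^{-1}w,\exp_a^{-1}z\rangle+\langle\exp_w^{-1}a,\exp_w^{-1}z\rangle\ge\Big(1-\frac{d^2(w,z)}{4r^2}\Big)d^2(a,w).
$$

*Proof.* Rescale so that $2r=1$. By Proposition 1 it suffices to treat the unit sphere.

Let $c:[0,t]\to S^2$ be the unit-speed segment from $a$ to $w$. Put $\varrho(s)=d(c(s),z)\le1$ and $\phi=\varrho^2/2$. The left-hand side equals $t(\phi'(t)-\phi'(0))$.

Let $\psi(s)$ be the angle between $c'(s)$ and the direction to $z$. Since $\varrho\cot\varrho\ge\cos^2\varrho$,
$$
\phi''=\cos^2\psi+\varrho\cot\varrho\,\sin^2\psi\ge1-\sin^2\varrho\,\sin^2\psi ,
$$
and $\phi''=1$ where $\varrho=0$. By the spherical law of sines, $\sin\varrho\sin\psi$ is constant along $c$. Its value at $s=t$ is at most $d(w,z)$. Integrating over $[0,t]$ gives the claim. ∎

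Let $h:C\to\mathbb R$ be convex and lower semicontinuous, $x\in C$ and $\lambda>0$. Given $e>0$, there is $t>0$ with $h\ge h(x)-e$ on $C\cap\bar B(x,t)$. Convexity then yields
$$
h(z)\ge h(x)-e-\frac et\,d(x,z),\qquad\forall z\in C.\tag{2.1}
$$
Consequently the set
$$
P_{\lambda h}(x)=\arg\min_{y\in C}\Big\{h(y)+\frac1{2\lambda}d^2(x,y)\Big\}
$$
is nonempty. It may contain several points.

**Lemma 2.** *Let $x^+\in P_{\lambda h}(x)$, $\delta=d(x,x^+)$ and $z\in C$. Then:*

*(i) $\lambda(h(x^+)-h(z))\le\delta\, d(x^+,z)$.*

*(ii) $A:=\lambda(h(x)-h(x^+))-\delta^2\ge0$.*

*(iii) If $\delta$ and $d(x^+,z)$ are less than $\operatorname{inj}(x^+)$, then $\langle\exp_{x^+}^{-1}x,\exp_{x^+}^{-1}z\rangle\le\lambda(h(z)-h(x^+))$.*

*Proof.* Let $z_t$, $t\in[0,1]$, be a minimal geodesic in $C$ from $x^+$ to $z$. Minimality of $x^+$ and convexity of $h$ give
$$
2\lambda\big(h(x^+)-h(z)\big)\le\frac{d^2(x,z_t)-\delta^2}{t}.
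$$
Let $t\downarrow0$. For (i), use $d(x,z_t)\le\delta+t\,d(x^+,z)$. For (ii), take $z=x$, so that $d(x,z_t)=(1-t)\delta$. For (iii), use the first variation formula. ∎

We call $A$ the *defect* of the step. The next lemma replaces (1.2). It makes no assumption on the geometry between $x$ and $z$.

**Lemma 3.** *In the setting of Lemma 2, let $r$ be admissible at $x$ and suppose $\delta\le r$. Let $\ell\ge d(x,z)+\delta$ and $\theta\in(0,1]$ satisfy $\theta\ell\le r$. Then*
$$
d^2(x^+,z)\le d^2(x,z)-\Big(1-\frac{\theta\ell^2}{4r^2}\Big)\delta^2+2\lambda\big(h(z)-h(x^+)\big)+\Big(\frac1\theta-1\Big)A.\tag{2.2}
$$
*The same holds if $\ell\ge d(x,z)+\delta$ is replaced by $\ell\ge d(x^+,z)+\delta$.*

*Proof.* Normalize $h(x^+)=0$. Let $c:[0,1]\to C$ be the minimal geodesic from $x^+$ to $x$, and put $\Phi(s)=d^2(c(s),z)$. The function $\Phi$ is Lipschitz.

Fix $s\in(0,1)$ at which $\Phi$ is differentiable, and put $w=c(s)$. Let $t\mapsto\exp_w(tv)$, $t\in[0,1]$, be a minimal geodesic in $C$ from $w$ to $z$. Under either assumption on $\ell$ we have $\|v\|\le\ell$.

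We first claim that
$$
\Phi'(s)=-2\langle c'(s),v\rangle.\tag{2.3}
$$
For a small $t>0$ put $z_t=\exp_w(tv)$. The triangle and Cauchy–Schwarz inequalities give
$$
\Phi(s')\le \frac{d^2(c(s'),z_t)}{t}+\frac{d^2(z_t,z)}{1-t},
$$
with equality at $s'=s$. The right-hand side is smooth near $s$, and its derivative at $s$ is $-2\langle c'(s),v\rangle$. This proves (2.3).

Now put $z'=\exp_w(\theta v)\in C\cap\bar B(w,r)$. We have $\exp_{x^+}^{-1}w=s\exp_{x^+}^{-1}x$ and $\exp_w^{-1}x^+=-sc'(s)$. Apply Lemma 1 to the points $x^+,w,z'$, divide by $s$, and use Lemma 2(iii). This gives
$$
\theta\langle c'(s),v\rangle\le\lambda h(z')-\Big(1-\frac{\theta^2\ell^2}{4r^2}\Big)s\delta^2 .
$$
Convexity of $h$, first along the geodesic from $w$ to $z$ and then along $c$, gives
$$
\lambda h(z')\le\theta\lambda h(z)+(1-\theta)s\lambda h(x)=\theta\lambda h(z)+(1-\theta)s(\delta^2+A).
$$
Therefore, for almost every $s$,
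$$
-\Phi'(s)\le2\lambda h(z)+2s\Big[\Big(\frac1\theta-1\Big)A-\Big(1-\frac{\theta\ell^2}{4r^2}\Big)\delta^2\Big].
$$
Integration over $[0,1]$ yields (2.2). ∎

On a Hadamard manifold, taking $\theta=1$ and $r\to\infty$ recovers (1.2).

## 3 The explicit extragradient algorithm on complete manifolds

We assume $EP(f,C)\neq\emptyset$ and use the hypotheses of [4], with the two Lipschitz-type constants replaced by their maximum.

- **(C1)** $f$ is pseudomonotone and $f(x,x)=0$ for all $x\in C$.
- **(C2)** There is $\gamma>0$ such that, for all $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+\gamma\big(d^2(x,y)+d^2(y,z)\big).$$
- **(C3)** Each function $f(x,\cdot)$ is convex and lower semicontinuous.
- **(C4)** Each function $f(\cdot,y)$ is upper semicontinuous.

Theorem 1, but not Theorem 2, also uses the undermonotonicity condition of Iusem and Sosa [21]. After enlarging $\gamma$ if necessary, it reads as follows.

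- **(C5)** $f(x,y)+f(y,x)\le\gamma d^2(x,y)$ for all $x,y\in C$.

Every monotone bifunction satisfies (C5). So does every bifunction for which (C2) holds as a bound on $|f(x,z)-f(x,y)-f(y,z)|$, as one sees by taking $z=x$.

We write $[t]_+=\max\{t,0\}$ and read a quotient with zero denominator as $+\infty$.

> **Algorithm 1** (Explicit extragradient algorithm with damping)
>
> **Initialization:** Take $x_0\in C$, $\lambda_0>0$, $\mu\in(0,1)$ and $\beta\ge0$.
>
> **Iterative steps:** Take any $y_n$ and $x_{n+1}$ satisfying (1.1). Put
> $$D_n=d^2(x_n,y_n)+d^2(y_n,x_{n+1}),\qquad E_n=f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1}),$$
> $$\lambda_{n+1}=\min\Big\{\frac{\lambda_n}{1+\beta D_n},\ \frac{\mu D_n}{2[E_n]_+}\Big\}.$$
>
> **Stopping criterion:** If $y_n=x_n$, return $x_n$.

For $\beta=0$ this is the algorithm of [4]. Shrinking the stepsize according to accumulated squared displacements is in the spirit of the universal method of Bach and Levy [22].

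We use the notation
$$
\varepsilon_n=d(x_n,y_n),\quad\sigma_n=d(y_n,x_{n+1}),\quad\delta_n=d(x_n,x_{n+1}),\quad\omega_n=\gamma\lambda_n,\quad Q_n=\sum_{k<n}D_k .
$$
Note that $\delta_n\le\varepsilon_n+\sigma_n\le\sqrt{2D_n}$. The defect of the second step is
$$
A_n=\lambda_n\big(f(y_n,x_n)-f(y_n,x_{n+1})\big)-\delta_n^2\ge0 .
$$

**Remark 1.** If $y_n=x_n$, then $x_n$ solves (EP) by Lemma 2(i), and further iterates would be constant. We may therefore treat all sequences as infinite. The stepsizes are nonincreasing, and $E_n\le\gamma D_n$ by (C2). Induction gives
$$
\min\Big\{\lambda_0,\frac\mu{2\gamma}\Big\}e^{-\beta Q_n}\le\lambda_n\le\lambda_0\prod_{k<n}\frac1{1+\beta D_k}.\tag{3.1}
$$
By (C1), $f(y,p)\le0$ for all $y\in C$ and $p\in EP(f,C)$.

**Theorem 1.** *Assume (C1)–(C5) and $EP(f,C)\ne\emptyset$. The sequence $\{x_n\}$ of Algorithm 1 converges to a solution of (EP) in each of the following cases.*

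*(a) $\beta>0$, and some $r>0$ is admissible on $C$. Here $x_0$ and $\lambda_0$ are arbitrary.*

*(b) $\mathcal M$ and $x_0$ are arbitrary, $\beta\ge0$, and*
$$
\lambda_0\le\min\Big\{\frac r{10G},\ \frac{r^2}{2000\,\gamma R^2}\Big\}.\tag{3.2}
$$
*Here $p\in EP(f,C)$, $R\ge d(x_0,p)$, the number $r\in(0,R]$ is admissible on $C\cap\bar B(p,2R)$, and $G>0$ satisfies $f(x_0,z)\ge-G\,d(x_0,z)-\gamma r^2$ for all $z\in C$.*

The constants in (b) always exist, by compactness and (2.1). Case (a) covers every manifold whose curvature is bounded above and whose injectivity radius is bounded away from zero. In particular it covers all Hadamard manifolds and all homogeneous manifolds. It also covers any $\mathcal M$ when $C$ is compact. The algorithm does not use $r$.

The proof needs four lemmas. The first two do not use (C5).

**Lemma 4.** *Let $r$ be admissible at $x_n$ and suppose $2D_n\le r^2$. Let $z\in C$, $\ell\ge d(x_n,z)+\delta_n$, $\theta\in(0,1]$ and $\theta\ell\le r$. Then*
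$$
d^2(x_{n+1},z)\le d^2(x_n,z)-\Big(1-\frac{\theta\ell^2+D_n}{2r^2}\Big)D_n+2\lambda_nE_n+\Big(\frac1\theta-1\Big)A_n+2\lambda_nf(y_n,z).\tag{3.3}
$$

*Proof.* Apply Lemma 3 to the second step and use $\delta_n^2\le2D_n$:
$$
d^2(x_{n+1},z)\le d^2(x_n,z)-\delta_n^2+\frac{\theta\ell^2}{2r^2}D_n+2\lambda_n\big(f(y_n,z)-f(y_n,x_{n+1})\big)+\Big(\frac1\theta-1\Big)A_n .
$$
Next apply Lemma 3 to the first step, with $(z,\theta,\ell)$ replaced by $(x_{n+1},1,\sqrt{2D_n})$:
$$
\sigma_n^2\le\delta_n^2-\varepsilon_n^2+\frac{D_n^2}{2r^2}+2\lambda_n\big(f(x_n,x_{n+1})-f(x_n,y_n)\big).
$$
The sum of these inequalities is (3.3). ∎

**Lemma 5.** *Assume (C1)–(C4) and put $\kappa=(1-\mu)/2$.*

*(i) Let $w_k\in P_{t_kf(v_k,\cdot)}(v_k)$ with $\inf_kt_k>0$. If $v_k\to p$ and $w_k\to p$, then $p\in EP(f,C)$.*

*(ii) For each $p\in C$ there is $\eta>0$, depending only on $\mathcal M$, $p$ and $\mu$, such that*
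$$
d^2(x_{n+1},p)\le d^2(x_n,p)-\kappa D_n+2\lambda_nf(y_n,p)\tag{3.4}
$$
*whenever $d(x_n,p)\le\eta$, $D_n\le\eta^2$ and $\lambda_n\le(1+\eta)\lambda_{n+1}$.*

*(iii) If $\{x_n\}$ is bounded and $\sum_nD_n<\infty$, then $\lim_n\lambda_n>0$ and $x_n$ converges to some $p\in EP(f,C)$. Moreover, (3.4) holds for this $p$ and all large $n$.*

*Proof.* (i) Put $e_k=d(v_k,w_k)$. By (C2) and Lemma 2(i),
$$
f(w_k,z)\ge-\frac{e_k}{t_k}d(w_k,z)-\gamma\big(e_k^2+d^2(w_k,z)\big).
$$
Hence (C4) gives $f(p,z)\ge-\gamma d^2(p,z)$ for all $z\in C$. Apply this at the points $z_t$ of a minimal geodesic in $C$ from $p$ to $z$. By convexity,
$$
tf(p,z)\ge f(p,z_t)\ge-\gamma t^2d^2(p,z).
$$
Dividing by $t$ and letting $t\downarrow0$ gives $f(p,z)\ge0$.

(ii) Let $r$ be admissible on $\bar B(p,1)$. Choose $\eta\le\min\{1,r/3\}$ so small that
$$
1-5\eta^2/r^2-\mu(1+\eta)\ge\kappa .
$$
The stepsize rule gives $2\lambda_nE_n\le\mu(1+\eta)D_n$. Now use (3.3) with $z=p$, $\theta=1$ and $\ell=3\eta$.

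(iii) By (3.1), $\lambda_n$ has a positive limit, so $\lambda_n/\lambda_{n+1}\to1$. Let $p$ be a cluster point of $\{x_n\}$. Since $\varepsilon_n\to0$, part (i) gives $p\in EP(f,C)$, and thus $f(y_n,p)\le0$.

The last two conditions in (ii) hold for all large $n$, and the first holds for infinitely many $n$. By induction, (3.4) holds from some index on, and $d(x_n,p)$ is nonincreasing from that index. As $p$ is a cluster point, $x_n\to p$. ∎

We next control the defects. For $n\ge1$, apply (C2) to $(y_{n-1},x_n,z)$ and Lemma 2(i) to the step that produced $x_n$. With $\tau_n=\delta_{n-1}\lambda_n/\lambda_{n-1}\le\delta_{n-1}$, we obtain
$$
-\lambda_nf(x_n,z)\le\tau_nd(x_n,z)+\omega_n\big(\sigma_{n-1}^2+d^2(x_n,z)\big),\qquad\forall z\in C.\tag{3.5}
$$
In case (b) we put $\tau_0=\delta_{-1}=\lambda_0G$ and $\sigma_{-1}=r$. Then (3.5) also holds for $n=0$.

**Lemma 6.** *Assume (C1)–(C5). At every index where (3.5) holds,*
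$$
\max\{\varepsilon_n^2,\ \delta_n^2+2A_n\}\le\tau_n^2+2\omega_n\sigma_{n-1}^2+8\omega_nD_n.\tag{3.6}
$$
*If also $\omega_n\le1/240$, then*
$$
D_n\le6\big(\delta_{n-1}^2+2\omega_n\sigma_{n-1}^2\big).\tag{3.7}
$$

*Proof.* Lemma 2(ii) and (3.5) with $z=y_n$ give
$$
\varepsilon_n^2\le-\lambda_nf(x_n,y_n)\le\tau_n\varepsilon_n+\omega_n(\sigma_{n-1}^2+D_n).
$$
Using (C5), then $E_n\le\gamma D_n$ and (3.5) with $z=x_{n+1}$, we get
$$
\begin{aligned}
\delta_n^2+A_n&\le\omega_n\varepsilon_n^2-\lambda_n\big(f(x_n,y_n)+f(y_n,x_{n+1})\big)\\
&=\omega_n\varepsilon_n^2+\lambda_nE_n-\lambda_nf(x_n,x_{n+1})\\
&\le\tau_n\delta_n+\omega_n(\sigma_{n-1}^2+4D_n).
\end{aligned}
$$
The inequality $2ab\le a^2+b^2$ turns these two estimates into (3.6).

Finally, $D_n\le\varepsilon_n^2+(\varepsilon_n+\delta_n)^2\le5\max\{\varepsilon_n^2,\delta_n^2\}$. Insert (3.6) and absorb $40\omega_nD_n\le D_n/6$ to obtain (3.7). ∎

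**Lemma 7.** *Assume (C1)–(C5). Let $p\in EP(f,C)$ and $0<r\le R$, with $r$ admissible on $C\cap\bar B(p,2R)$. Put*
$$
K=\frac{100R^2}{r^2},\qquad W_n=d^2(x_n,p)+\frac K2\big(\delta_{n-1}^2+2\omega_n\sigma_{n-1}^2\big).
$$
*Suppose that (3.5) holds for all $n\ge m$, and that*
$$
d(x_m,p)\le R,\qquad\delta_{m-1}\le\frac r{10},\qquad\sigma_{m-1}\le r,\qquad K\omega_m\le\frac1{20}.\tag{3.8}
$$
*Then, for all $n\ge m$, we have $W_n\le2R^2$, $2D_n\le r^2$ and*
$$
W_{n+1}\le W_n-\tfrac12D_n+2\lambda_nf(y_n,p).\tag{3.9}
$$
*In particular, $\{x_n\}$ is bounded and $\sum_{n\ge m}D_n\le4R^2$.*

*Proof.* By (3.8), $W_m\le R^2+R^2/2+r^2/20\le2R^2$.

Suppose $W_n\le2R^2$ for some $n\ge m$. Then $d(x_n,p)\le2R$, so $r$ is admissible at $x_n$. Since $\omega_n\le\omega_m\le1/2000$, (3.7) gives
$$
D_n\le\frac{24R^2}K=0.24\,r^2 .
$$
Thus $\delta_n\le r$, and Lemma 4 applies with $z=p$, $\ell=3R$ and $\theta=1/K$. For these values,
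$$
\frac{\theta\ell^2+D_n}{2r^2}\le\frac{0.09+0.24}2<\frac15 .
$$
By (3.6), the defect term satisfies
$$
(K-1)A_n\le\frac K2\big(\delta_{n-1}^2+2\omega_n\sigma_{n-1}^2\big)-\frac K2\delta_n^2+4K\omega_nD_n .
$$
We also have $2\lambda_nE_n\le2\omega_nD_n\le K\omega_nD_n$ and $K\omega_{n+1}\sigma_n^2\le K\omega_nD_n$. Substituting in (3.3) gives
$$
W_{n+1}\le W_n-\Big(\frac45-6K\omega_n\Big)D_n+2\lambda_nf(y_n,p).
$$
Since $6K\omega_n\le3/10$, this proves (3.9). As $f(y_n,p)\le0$, we get $W_{n+1}\le2R^2$, which closes the induction. Summing (3.9) gives the bound on $\sum D_n$. ∎

*Proof of Theorem 1.* By Lemma 5(iii), it suffices to show that $\{x_n\}$ is bounded and $\sum_nD_n<\infty$. In case (b), condition (3.2) gives (3.8) with $m=0$, so Lemma 7 applies.

Consider case (a). Fix $p\in EP(f,C)$ and put $d_n=d(x_n,p)$.

*Step 1: $D_n\to0$.* This is clear if $\sum_nD_n<\infty$. Otherwise $\omega_n\to0$ by (3.1). Put $u_n=\max\{\varepsilon_n^2,\delta_n^2\}$, so that $u_n/2\le D_n\le5u_n$ and $\sigma_n^2\le4u_n$. The stepsize rule gives $\tau_n\le\delta_{n-1}/(1+\beta D_{n-1})$. Hence (3.6) yields
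$$
(1-40\omega_n)u_n\le\Big(\frac1{(1+\beta u_{n-1}/2)^2}+8\omega_n\Big)u_{n-1}.
$$
Fix $e>0$. There is $q<1$ such that, for all large $n$, we have $u_n\le qu_{n-1}$ if $u_{n-1}\ge e$, and $u_n\le2e$ if $u_{n-1}<e$. It follows that $\limsup_nu_n\le2e$. Since $e$ is arbitrary, $D_n\to0$.

*Step 2: $d_n=O(1+Q_n)$.* For large $n$ we have $2D_n\le r^2$. Apply Lemma 4 with $z=p$, $\ell=d_n+r$ and $\theta=r/\ell$:
$$
d_{n+1}^2\le d_n^2+\frac{d_n+r}r\Big(\frac12D_n+2\omega_0D_n+A_n\Big).
$$
By (3.6), $A_n$ is at most a constant times $D_{n-1}+D_n$. So there is a constant $c_1$ such that $L_n=(d_n^2+r^2)^{1/2}$ satisfies
$$
L_{n+1}^2\le L_n^2+2c_1L_n(D_{n-1}+D_n)
$$
for large $n$. Thus $L_{n+1}\le L_n+c_1(D_{n-1}+D_n)$, and summation proves the claim.

*Step 3: $\sum_nD_n<\infty$.* Suppose that $Q_n\to\infty$. Since $\{D_n\}$ is bounded, there is $c_2>0$ with $\log(1+\beta D_n)\ge c_2D_n$ for all $n$. Then $\lambda_n\le\lambda_0e^{-c_2Q_n}$ by (3.1), and Step 2 gives $\lambda_n(d_n+r)^2\to0$.

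Together with Step 1, this shows that (3.8) holds for some large $m$ with $R=d_m+r$. Lemma 7 gives $\sum_nD_n<\infty$, a contradiction.

Hence $\{Q_n\}$ is bounded, and by Step 2 so is $\{x_n\}$. ∎

**Remark 2.** In case (b), all minimizers in (1.1) lie in $\bar B(x_n,r)$, where $d^2(x_n,\cdot)$ is strongly convex. Each subproblem is then a local strongly convex program with a unique solution.

We now dispense with (C5), with the bound on $\lambda_0$ and with the geometric assumption in (a). The price is an occasional restart from a point that satisfies finitely many convex constraints. Accumulating such constraints is a known device for nonmonotone problems in linear spaces [23, 24]. Here it is used only finitely often.

> **Algorithm 2** (Explicit extragradient algorithm with restarts)
>
> **Initialization:** Take $s_0\in C$, $\lambda_0>0$, $\mu\in(0,1)$ and $B>0$. Set $k=0$.
>
> **Run $k$:** Run Algorithm 1 with $\beta=0$ from $x_0=s_k$, starting with the most recent stepsize. End the run after the first iteration $n$, if any, for which
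> $$d^2(s_k,x_{n+1})+\sum_{j=0}^nD_j>2^kB .$$
>
> **Restart:** Let $1/t_k$ be the largest power of $2$ dividing $k+1$. Take $w_k\in P_{t_kf(s_k,\cdot)}(s_k)$. Let $s_{k+1}$ be a point nearest to $s_0$ in
> $$C_k=\{z\in C:\ f(w_j,z)\le0,\ j=0,\dots,k\}.$$
> Increase $k$ by one and begin the next run.

Each $C_k$ is closed and convex and contains $EP(f,C)$, so the algorithm is well defined.

**Theorem 2.** *Let $\mathcal M$ be any complete Riemannian manifold. Assume (C1)–(C4) and $EP(f,C)\neq\emptyset$. For any initial data, Algorithm 2 restarts only finitely many times, and the iterates of its last run converge to a solution of (EP).*

*Proof.* A run that never ends is bounded and has $\sum_nD_n<\infty$, so it converges to a solution by Lemma 5(iii). Suppose, for a contradiction, that every run ends.

*Step 1: a subsequence of $\{s_k\}$ converges to a solution.* We have $d(s_0,s_k)\le d(s_0,EP(f,C))$, so $\{s_k\}$ is bounded. Fix $t=2^{-i}$, with $i\in\mathbb N$, such that $t\gamma\le1/12$. Since $t_k=t$ for infinitely many $k$, there is a subsequence along which $t_k=t$ and $s_k\to p\in C$. The sets $C_j$ are closed and nested, so $f(w_j,p)\le0$ for every $j$.

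Along this subsequence put $e_k=d(s_k,w_k)$ and $b_k=d(s_k,p)$. Minimality of $w_k$ and (C2) give
$$
e_k^2-b_k^2\le2t\big(f(s_k,p)-f(s_k,w_k)\big)\le2t\gamma\big(e_k^2+(e_k+b_k)^2\big)\le\frac{e_k^2}2+\frac{b_k^2}3 .
$$
Hence $e_k\to0$, and $p\in EP(f,C)$ by Lemma 5(i).

*Step 2: steps taken near $p$ are short.* Put $L=2+10\gamma\lambda_0$, where $\lambda_0$ is the stepsize chosen at initialization. Let $a>0$, $v,x\in C\cap\bar B(p,a)$, $0<\lambda\le\lambda_0$ and $x^+\in P_{\lambda f(v,\cdot)}(x)$. We claim that
$$
d(x^+,p)\le La.\tag{3.10}
$$
For $z\in C\cap\bar B(p,a)$, (C2) and $f(z,p)\le0$ give $f(v,p)-f(v,z)\le5\gamma a^2$. By convexity,
$$
f(v,p)-f(v,z)\le5\gamma a\max\{a,d(p,z)\},\qquad\forall z\in C.
$$
Put $e=d(x,x^+)$. Comparing $x^+$ with $p$ in the minimization gives $e^2-a^2\le10\lambda\gamma a(a+e)$. Thus $e\le(L-1)a$, which proves (3.10).

*Step 3: some run never ends.* Let $\eta$ be given by Lemma 5(ii). Choose $b>0$ with
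$$
8L^4b^2\le\eta^2,\qquad(4+1/\kappa)b^2\le B .
$$
Listed across all runs, the stepsizes form a nonincreasing sequence bounded below by $\min\{\lambda_0,\mu/(2\gamma)\}$. So $\lambda_n\le(1+\eta)\lambda_{n+1}$ throughout all sufficiently late runs. By Step 1, one such run has $d(s_k,p)\le b$.

In that run, suppose $d(x_n,p)\le b$. Two applications of (3.10) give $d(y_n,p)\le Lb$ and $d(x_{n+1},p)\le L^2b$. Hence $D_n\le8L^4b^2\le\eta^2$, and (3.4) yields
$$
d^2(x_{n+1},p)\le d^2(x_n,p)-\kappa D_n .
$$
By induction, the run stays in $\bar B(p,b)$ and $\sum_jD_j\le b^2/\kappa$. The quantity in the restart test is therefore at most $4b^2+b^2/\kappa\le B$. So this run never ends, a contradiction. ∎

The nearest-point rule served only to keep $\{s_k\}$ bounded. Any bounded choice of points $s_{k+1}\in C_k$ works equally well.

## 4 The $R$-linear rate of convergence

We now extend the rate theorem of [4]. Part (i) below follows its argument, once (3.4) is available. Part (ii) gives bounds that hold from the first iteration.

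**Theorem 3.** *(i) In the setting of Theorem 1 or Theorem 2, let $f$ be strongly pseudomonotone with modulus $\rho$. Then the iterates converge $R$-linearly to the unique solution $p$.*

*(ii) In case (b) of Theorem 1,*
$$
\min_{n<N}d(x_n,y_n)\le\frac{2R}{\sqrt N}\quad(N\ge1),\qquad \lambda_n\ge\underline\lambda:=\min\Big\{\lambda_0,\frac\mu{2\gamma}\Big\}e^{-4\beta R^2}\quad(n\ge0).
$$
*If $f$ is also strongly pseudomonotone with modulus $\rho$, then for all $n\ge0$,*
$$
d^2(x_n,p)\le\frac{2R^2}{(1+q)^n},\qquad q=\min\Big\{\frac{r^2}{400R^2},\ \rho\underline\lambda\Big\}.
$$

*Proof.* (i) If $p$ and $p'$ are solutions, then $0\le f(p',p)\le-\rho d^2(p,p')$, so $p=p'$. We also have $f(y_n,p)\le-\rho d^2(y_n,p)$.

By Lemma 5(iii), $\lambda=\lim_n\lambda_n>0$ and (3.4) holds for large $n$. Since $d^2(x_n,p)\le2\varepsilon_n^2+2d^2(y_n,p)$, for large $n$ we get
$$
d^2(x_{n+1},p)\le d^2(x_n,p)-\kappa\varepsilon_n^2-2\lambda\rho\, d^2(y_n,p)\le\big(1-\min\{\kappa/2,\lambda\rho\}\big)d^2(x_n,p).
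$$

(ii) The first two bounds follow from $\sum_nD_n\le4R^2$ and (3.1). For the last one, the definition of $W_{n+1}$ gives
$$
W_{n+1}\le2d^2(y_n,p)+(2+K+K\omega_{n+1})D_n\le2d^2(y_n,p)+2KD_n .
$$
Since $q=\min\{1/(4K),\rho\underline\lambda\}$, inequality (3.9) yields
$$
W_n-W_{n+1}\ge\tfrac12D_n+2\rho\underline\lambda\,d^2(y_n,p)\ge qW_{n+1}.
$$
The claim follows from $d^2(x_n,p)\le W_n$ and $W_0\le2R^2$. ∎

## 5 Examples

The first example has positive curvature, an unbounded feasible set and nonunique minimal geodesics.

**Example 1.** Give the surface
$$
S=\Big\{x\in\mathbb R^3:\ x_3=\sqrt{1+x_1^2+x_2^2}\Big\}
$$
the metric induced by the *Euclidean* inner product. Its principal curvatures, and hence its Gauss curvature, lie in $(0,1]$.

Geodesic loops have length at least $\pi$ by Fenchel's theorem, so $\operatorname{inj}\ge\pi/2$ by Klingenberg's lemma. Thus $r=1/2$ is admissible everywhere. The surface is asymptotic to a cone of total angle less than $2\pi$, and opposite points of a high parallel are joined by more than one minimal geodesic.

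The acceleration of a geodesic is a nonnegative multiple of $(-x_1,-x_2,x_3)$. Therefore $x\mapsto\langle a,x\rangle$ is convex and nonnegative on $S$ whenever $a_3\ge(a_1^2+a_2^2)^{1/2}$.

Let $H$ be a nonzero $m\times3$ matrix whose rows have this property, and let $b\in\mathbb R^m$ and $T>0$. On $\mathcal M=S\times\mathbb R^m$ take $C=S\times[0,T]^m$ and
$$
\mathcal L(x,u)=x_3+\langle u,Hx-b\rangle,\qquad f\big((x,u),(y,v)\big)=\mathcal L(y,u)-\mathcal L(x,v).
$$
This bifunction is continuous, monotone and convex in its second argument. For $X=(x,u)$, $Y=(y,v)$ and $Z=(z,w)$,
$$
f(X,Z)-f(X,Y)-f(Y,Z)=\langle u-v,H(z-y)\rangle+\langle w-v,H(y-x)\rangle\le\|H\|\,d(X,Y)\,d(Y,Z).
$$
Hence (C1)–(C5) hold with $\gamma=\|H\|/2$.

The solutions of (EP) are the saddle points of $\mathcal L$. One exists by Fan's minimax theorem [25], because all minimizers of the functions $\mathcal L(\cdot,u)$ lie in one compact convex set $\{x_3\le c\}$. By Theorem 1(a), Algorithm 1 converges for every starting point, every $\lambda_0>0$ and every $\beta>0$.

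The second example shows that the defect term in Lemma 3 is necessary.

**Example 2.** On the unit sphere let $C=\{x:x_3\ge3/5\}$ and
$$
h(x)=\frac{x_2^2}{x_3-1/2},\qquad f(x,y)=h(y)-h(x).
$$
Along a unit-speed geodesic, $x''=-x$. Since $(s,t)\mapsto s^2/t$ is convex for $t>0$,
$$
h''\ge-\frac{2x_2^2}{x_3-1/2}+\frac{x_2^2x_3}{(x_3-1/2)^2}=\frac{x_2^2(1-x_3)}{(x_3-1/2)^2}\ge0 .
$$
Thus (C1)–(C5) hold, and the solution set is the arc $C\cap\{x_2=0\}$.

Take the solutions $p=(-4/5,0,3/5)$ and $p'=(1,0,1)/\sqrt2$. For a small $t>0$ put $x=p'\cos t+(0,1,0)\sin t$. The unique solution nearest to $x$ is $p'$. So every $x^+\in P_{\lambda h}(x)$ satisfies $d(x,x^+)\le t$, and $x^+\to p'$ as $\lambda\to\infty$.

Since $\langle p',p\rangle<0$, we have $\langle x,p\rangle=\langle p',p\rangle\cos t>\langle p',p\rangle$. For large $\lambda$ it follows that
$$
d(x^+,p)>d(x,p).
$$
Thus (1.2) fails for arbitrarily short steps, and so does the Fejér monotonicity used in [4]. Taking $\theta$ small shows that (2.2) would also fail without its last term.

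## 6 Concluding remarks

Nonpositive curvature and simple connectedness are not needed to solve pseudomonotone equilibrium problems by the iteration (1.1). Curvature comparison is used only at the scale of one step. Convexity of $f(y,\cdot)$ then carries the estimate to distant solutions.

This use of convexity is essential. The rotation field on the sphere is a monotone vector field, yet geodesic steps along it that start on the equator never approach its zeros. Convexity also limits the scope of the results: on a compact manifold, nontrivial problems require $C\ne\mathcal M$.

Two questions remain open. We do not know whether (C5) can be dropped from Theorem 1. We also do not know whether the rule with $\beta=0$ converges for every $\lambda_0$ without restarts. The numerical constants have not been optimized, and no computational experiments are reported.
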